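# The exact proportion of residuals that can replace the errors in nonparametric regression with auxiliary information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider homoscedastic nonparametric regression with $d$ covariates, a design density bounded above and below, and a regression function of Hölder smoothness $s>0$. The error density $f$ is unknown. It has sufficiently many moments and suitably bounded derivatives, and is known to satisfy $E[g(\varepsilon)]=0$. We determine how many of the $n$ observations can be turned into a sample that is asymptotically indistinguishable, in total variation, from independent true errors. If $d/(2s)\notin\{2,3,\dots\}$, the critical proportion is the smallest squared canonical correlation of $(f'/f,\dots,f^{(r)}/f)$ with $g$, where $r=\max\{1,\lfloor d/(2s)\rfloor\}$. For every proportion below one we find the exact local minimax limit of the total variation distance. It is attained by a randomly selected subsample of ordinary residuals. For $s>d/4$ the critical proportion equals the share of the squared smoothing bias, in a natural norm, that is removed in the empirical likelihood bias formula of Kiwitt, Nagel and Neumeyer.

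Short title: Residuals that can replace the errors

AMS Classification: 62G08, 62B15, 62G30

Keywords and Phrases: auxiliary information, canonical correlation, deficiency, empirical likelihood, error distribution, nonparametric regression

## 1 Introduction

Inference on the errors of the regression model

$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n)$$

has to be based on residuals $Y_i-\hat m(X_i)$. The effect of this substitution has been worked out one statistic at a time. Akritas and Van Keilegom (2001) treat the empirical distribution function, Müller, Schick and Wefelmeyer (2004) linear functionals, and Efromovich (2005) density estimators. Multivariate covariates are considered by Müller, Schick and Wefelmeyer (2009) and by Neumeyer and Van Keilegom (2010), for regression functions that are smooth relative to the dimension. When the smoothness $s$ is below $d/4$, even the error variance cannot in general be estimated at the rate $n^{-1/2}$. See Shen, Gao, Witten and Han (2020) for $d=1$ and, in a larger model, Aronow and Lopatto (2026).

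Kiwitt, Nagel and Neumeyer (2008) asked what is gained from auxiliary information $E[g(\varepsilon_1)]=0$. They reweight the residuals by empirical likelihood, as Qin and Lawless (1994) and Zhang (1997) did for observed samples. For a kernel estimator with bandwidth $h$ and smooth $g$, this changes the bias of the residual distribution function from $b$ to $\bar b$, where

$$b(y)=h^2Bf(y),\qquad \bar b(y)=h^2B\big(f(y)+U(y)^T\Sigma^{-1}E[g'(\varepsilon_1)]\big).\tag{1.1}$$

Here $B$ is a constant, $U(y)=E[g(\varepsilon_1)I\{\varepsilon_1\le y\}]$ and $\Sigma=E[g(\varepsilon_1)g(\varepsilon_1)^T]$. The variance need not decrease, and for $g(y)=y$ it does not change. For normal errors, however, this choice of $g$ removes the leading bias completely. Auxiliary information therefore acts differently on residuals than on observed errors.

We measure its value for all statistics at once. For which $N$ can the data be transformed, without knowledge of $m$ and $f$, into $N$ variables whose joint law is close in total variation to that of $\varepsilon_1,\dots,\varepsilon_N$? Every test, confidence band or estimator designed for observed errors can be applied to such variables without correction.

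Under the assumptions of section 2, which require a very smooth error density but allow any $s>0$, we obtain an exact answer when $d/(2s)\notin\{2,3,\dots\}$. There is an explicit constant $c_1\in[0,1]$ such that a proportion $t\in(0,1)$ is attainable, locally uniformly in $f$, if and only if $t\le c_1$. For $c_1<t<1$ the smallest attainable distance is the distance between two explicit normal laws. Three special cases show the content of the result.

* If $s>d/4$ and only the mean of the errors is known, then $c_1=1/(\sigma^2\mathcal I)$, with $\sigma^2$ the variance and $\mathcal I$ the Fisher information of $f$.
* If $s>d/4$ and $g$ is general, then $c_1=1-\|\bar b\|^2/\|b\|^2$, with $\|b\|^2=\int(b')^2/f$. The bias reduction in (1.1) thus determines a bound that no procedure can pass.
* If $s<d/4$ and only the mean is known, then $c_1=0$. Knowledge of the first $\lfloor d/(2s)\rfloor$ moments makes $c_1$ positive, and equal to one at a normal density.

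Transformations of residuals into independent variables go back to Durbin (1961) and Theil (1965), who assume normal errors. The asymptotic equivalence results of Grama and Nussbaum (2002) and Carter (2007) also assume a known form of the error law. We know of no earlier determination of the attainable proportion for an unknown error density.

Several ideas in our proofs come from other problems. The limit distance is a deficiency between Gaussian experiments, whose comparison is treated by Hansen and Torgersen (1974) and Torgersen (1991). The functions $f^{(j)}/f$ are the scores of Bhattacharyya (1946), used against nuisance parameters by Waterman and Lindsay (1996). Our selection step gives approximately sufficient statistics a prescribed law, in the spirit of Durbin (1961) and Axelrod, Garg, Han, Sharan and Valiant (2022). It does so by a form of rejective sampling [Fuller (2009)]. Lou, Bresler and Pananjady (2024) implement signed kernels by rejection. Our moment estimators combine repeated sample splitting [Newey and Robins (2018)] with higher order orthogonality [Mackey, Syrgkanis and Zadik (2018); Jin, Mackey and Syrgkanis (2025)]. Rapidly oscillating priors are used by Wang, Brown, Cai and Levine (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

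Section 2 lists the assumptions and section 3 states the results. The procedure is defined in section 4, and section 5 contains examples. All proofs are in the appendix.

## 2 Model and assumptions

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where

$$Y=m(X)+\varepsilon\tag{2.1}$$

and $\varepsilon$ is independent of $X$, with law $F$ and density $f$. The numbers $s>0$, $L>1$ and the integer $q$ are given.

**(M1)** $X$ has a density $f_X$ on $[0,1]^d$ with $1/L\le f_X\le L$.

**(M2)** The partial derivatives of $m$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(M3)** The density $f$ is positive and $q$ times continuously differentiable, with

$$\int|y|^qf(y)\,dy\le L,\qquad |f^{(j)}|\le Lf^{1-1/q}\quad(j=0,\dots,q).$$

The auxiliary information is given by a fixed, known, measurable function $g=(g_1,\dots,g_k)^T$ with $g_1(y)=y$ and $\sup_y|g(y)|/(1+|y|^\kappa)<\infty$ for some $\kappa\ge1$.

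**(A)** $E[g(\varepsilon)]=0$, and the eigenvalues of $\Sigma=E[g(\varepsilon)g(\varepsilon)^T]$ are at least $1/L$.

The class of densities satisfying (M3) and (A) is denoted by $\mathcal F(L)$. The word *uniformly* refers to all $(f_X,m,f)$ satisfying these four assumptions.

**Example 2.1** Normal, logistic and Gumbel densities and their finite mixtures satisfy (M3) for every $q$, with suitable $L$. So do Student densities with more than $q$ degrees of freedom. The function $g$ need not be continuous, so known moments and known quantiles are both covered.

The residuals may come from any estimator with a polynomial rate.

**(P)** There is $\alpha\in(0,1/5]$ such that $P(\|\hat m-m\|_\infty>n^{-\alpha})\to0$ uniformly, whenever $\hat m$ is computed from $M\asymp n$ observations.

**Example 2.2** A regressogram with about $M^{1/4}$ equal cubes satisfies (P) with $\alpha=(s\wedge1)/(5d)$. Its conditional bias is $O(n^{-(s\wedge1)/(4d)})$, and the conditional variances of its cell means sum to $O_P(n^{-1/2})$.

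We put

$$r=\max\Big\{1,\Big\lfloor\frac d{2s}\Big\rfloor\Big\},\qquad J=\max\{r+1,\lceil4/\alpha\rceil\},$$

and assume the following, without trying to optimize the bound.

**(Q)** $q\ge4\kappa+50J/\alpha$.

## 3 Main asymptotic results

Let $\ell_j=f^{(j)}/f$ and $\ell=(\ell_1,\dots,\ell_r)^T$. Define

$$\mathcal I=E[\ell(\varepsilon)\ell(\varepsilon)^T],\qquad\Gamma=E[g(\varepsilon)\ell(\varepsilon)^T].$$

By Lemma A.1 the $\ell_j$ are centered and $\mathcal I$ is invertible. Let

$$0\le c_1(f)\le\dots\le c_r(f)\le1$$

be the eigenvalues of $\mathcal I^{-1}\Gamma^T\Sigma^{-1}\Gamma$. These are the squared canonical correlations of $\ell(\varepsilon)$ with $g(\varepsilon)$, completed by zeros if $k<r$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, put

$$\delta_f(t)=\Big\|\,\mathcal N(0,I_r)-\mathcal N\Big(0,\operatorname{diag}\big(\max\{1,t/c_j(f)\}\big)_{j\le r}\Big)\Big\|\tag{3.1}$$

if $c_1(f)>0$, and $\delta_f(t)=1$ otherwise. This is a continuous function of $t>0$ and $c_1,\dots,c_r$. It vanishes exactly when $t\le c_1(f)$.

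A *procedure* is a possibly randomized map from the data to a vector $\varepsilon^*\in\mathbb R^N$. It may depend on $g$ and the constants of section 2, but not on $f_X$, $m$ or $f$.

**Theorem 3.1** *Assume (M1)–(M3), (A), (P) and (Q), and let $N/n\to t\in(0,1)$. There are procedures such that, uniformly,*

$$\|\mathcal L(\varepsilon^*)-F^{\otimes N}\|\le\delta_f(t)+o(1).$$

*Their output consists of $N$ of the residuals $Y_i-\hat m(X_i)$, with $\hat m$ computed from a subsample.*

No procedure does better, even if the design density is known and $f$ is almost known.

**Theorem 3.2** *Assume (Q) and $d/(2s)\notin\{2,3,\dots\}$, and let $N/n\to t\in(0,1)$. Fix $f_X$ satisfying (M1) and $f\in\mathcal F(L')$ with $L'<L$. Let $\mathcal F_n$ be the set of $\tilde f\in\mathcal F(L)$ with $\|\tilde f/f-1\|_\infty\le n^{-1/2}\log n$. Every sequence of procedures satisfies*

$$\liminf_{n\to\infty}\ \sup_{\tilde f\in\mathcal F_n}\ \sup_{m\text{ in (M2)}}\|\mathcal L_{m,\tilde f}(\varepsilon^*)-\tilde F^{\otimes N}\|\ \ge\ \delta_f(t).$$

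For $\tilde f_n\in\mathcal F_n$ the first $r$ derivatives converge locally uniformly to those of $f$, by the Arzelà–Ascoli theorem. The moment bounds of Lemma A.1 then give $\delta_{\tilde f_n}(t)\to\delta_f(t)$. Under the assumptions of both theorems, $\delta_f(t)$ is therefore the exact local minimax limit.

The integer $r$ has a simple interpretation. Between neighbouring design points, $m$ can oscillate with amplitude about $n^{-s/d}$, and this looks like additional noise. The $j$th moment of this noise adds a multiple of $f^{(j)}$ to the residual density. It can exceed $n^{-1/2}$ when $j<d/(2s)$. A constant shift, which corresponds to $j=1$, is always possible.

The attainable proportion need not be known in advance.

**Corollary 3.3** *Under (M1)–(M3), (A), (P) and (Q) there are procedures returning a random number $\hat N$ of residuals such that, uniformly,*

$$\hat N/n=c_1(f)+o_P(1),\qquad E\big\|\mathcal L(\varepsilon^*\mid\hat N)-F^{\otimes\hat N}\big\|\to0.$$

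**Remark 3.4** If $c_1(f)>0$, every limit theorem in law or in probability for independent errors holds for the selected residuals, with sample size $\hat N$. For example, the classical Kolmogorov–Smirnov band is asymptotically valid. The empirical likelihood estimator has the centered limit of Qin and Lawless (1994), with variance $F(y)(1-F(y))-U(y)^T\Sigma^{-1}U(y)$. For one prescribed functional it may be more efficient to use all residuals.

The last result connects $c_1$ with (1.1). For $\theta\in\mathbb R^r$ put

$$b_\theta(y)=\sum_{j=1}^r\theta_jf^{(j-1)}(y),\qquad\bar b_\theta(y)=b_\theta(y)-U(y)^T\Sigma^{-1}\Gamma\theta.$$

For $r=1$ and $\theta=h^2B$ these are the two functions in (1.1), since $\Gamma=-E[g'(\varepsilon)]$ for smooth $g$.

**Proposition 3.5** *Assume (M3), (A) and (Q).*

*(i) We have*

$$c_1(f)=1-\max_{\theta\ne0}\frac{\int(\bar b_\theta')^2/f}{\int(b_\theta')^2/f}.$$

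*(ii) Let $g$ specify the first $k$ moments. Then $c_1(f)>0$ if and only if $k\ge r$. Moreover, $c_1(f)=1$ if and only if $\log f$ is a polynomial of degree at most $1+k/r$. For $r\le k<3r$ this characterizes the normal density.*

## 4 The selection procedure

We assume $k\ge r$, since otherwise $\delta_f(t)=1$. Fix $\eta\in(0,1-t)$ and $K>1$. Set aside $J+3$ disjoint *auxiliary subsamples*, each of size $M=\lfloor\eta n/(2J+6)\rfloor$. Whenever a step below is not defined, any $N$ residuals are returned.

### Reweighting and thinning

The first subsample gives $\hat m$. Put $\Delta=\hat m-m$ and $R=Y-\hat m(X)=\varepsilon-\Delta(X)$. Given $\hat m$, the other residuals are independent with density

$$p(y)=\int f(y+\Delta(x))f_X(x)\,dx.$$

Formally, $p=f+\sum_{j\ge1}\mu_jf^{(j)}$ with $\mu_j=\int\Delta^jf_X/j!$. We invert this series. Put $\mu=(\mu_1,\dots,\mu_J)$. For $u\in\mathbb R^J$ let

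$$u(z)=1+\sum_{j=1}^Ju_jz^j,\qquad\beta_j(u)=[z^j]\frac1{u(z)},$$

where $[z^j]$ extracts a coefficient of a formal power series. The map $\beta=(\beta_1,\dots,\beta_J)$ is polynomial, with $\beta(0)=0$ and derivative $-I_J$ at zero.

The second subsample gives a kernel estimator $\hat p$ of $p$ with bandwidth $b_n=n^{-\alpha/(8J+4)}$. The kernel is smooth, is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,q$. Let $\hat\ell_j$ be $\hat p^{(j)}/\hat p$, truncated at $\pm n^{\alpha/4}$ and set to zero where $\hat p\le0$. The weights are

$$w_u(y)=1+\sum_{j=1}^J\beta_j(u)\hat\ell_j(y).$$

The next $J$ subsamples give undersmoothed estimators $\tilde m_1,\dots,\tilde m_J$. As $(r+1)s/d>1/2$, we can fix $\rho>0$ with

$$(1-\rho)(r+1)s/d>1/2,\qquad2(1-\rho)s/d\ge\rho.\tag{4.1}$$

Divide $[0,1]^d$ into cubes of side $h$, with $h^d\asymp n^{-1+\rho}$. On each cube, $\tilde m_l$ is the least squares polynomial of degree $\lceil s\rceil-1$ fitted to the first $\nu=\lfloor Mh^d/(2L)\rfloor$ observations of its subsample in that cube. We use a basis that is orthonormal for the uniform law on the cube. The fit is set to zero if the empirical Gram matrix has an eigenvalue below $1/(2L^2)$. Put $\tilde\Delta_l=\hat m-\tilde m_l$.

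Let $\mathbb P_M$ denote averaging over the last auxiliary subsample. For $0\le i\le r<j\le J$ define numbers $a_{ji}$ and polynomials $P_i$ by

$$\sum_{i=0}^r\binom jiz^{j-i}(x-z)^i=\sum_{i=0}^ra_{ji}z^{j-i}x^i,\qquad P_i(y;u)=i!\,[z^i]\frac{e^{-zy}u(z)}{\mathbb P_Me^{-zR}},\tag{4.2}$$

and let

$$\Phi_j(u)=\frac1{j!}\sum_{i=0}^ra_{ji}\,\mathbb P_M\big[\tilde\Delta_1(X)\cdots\tilde\Delta_{j-i}(X)P_i(R;u)\big].$$

The auxiliary information enters, as in empirical likelihood, through a weighted mean of $g$. Let $\tilde\mu$ minimize the norm of

$$\Psi(u)=\Big(\mathbb P_M[g(R)w_u(R)],\ \big(u_j-\Phi_j(u)\big)_{r<j\le J}\Big)$$

over $|u|\le n^{-\alpha/2}$. Put $\hat\mu_j=\tilde\mu_j$ for $j\le r$ and $\hat\mu_j=\Phi_j(\tilde\mu)$ for $j>r$.

Each residual outside the auxiliary subsamples is now kept, independently, with probability $w_{\hat\mu}(R)/(1+n^{-\alpha/2})$. The first $n'=\lfloor(1-\eta)n\rfloor$ residuals kept are denoted by $Z_1,\dots,Z_{n'}$. Write $\mathcal D=\{y:f(y)\ge n^{-3}\}$.

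**Proposition 4.1** *Under the assumptions of Theorem 3.1, fix $c_0>0$. The following holds uniformly subject to $c_1(f)\ge c_0$. With probability tending to one, the thinning is defined and keeps at least $n'$ residuals. Given this event and the auxiliary subsamples, the $Z_i$ are independent with a common density $f^*$, and*

$$\int_{\mathcal D}\Big(\sqrt{n'}\Big(\frac{f^*}f-1\Big)-\vartheta^T\ell\Big)^2f=o_P(1),\qquad\int_{\mathcal D^c}(f+f^*)=O_P(n^{-2}).\tag{4.3}$$

*Here $\vartheta\in\mathbb R^r$ depends on the auxiliary subsamples and $\vartheta=O_P(1)$.*

### Balanced selection

It remains to remove the effect of $\vartheta$. Let $\hat\Sigma,\hat\Gamma,\hat{\mathcal I}$ be the blocks of the $\mathbb P_M$-covariance matrix of $(g(R),\hat\ell(R))$, where $\hat\ell=(\hat\ell_1,\dots,\hat\ell_r)^T$.

A singular value decomposition of $\hat\Sigma^{-1/2}\hat\Gamma\hat{\mathcal I}^{-1/2}$ gives linear combinations $\psi_1,\dots,\psi_k$ of the $g_j$ and $v_1,\dots,v_r$ of the $\hat\ell_j$. Each family has identity empirical covariance, and the empirical covariance of $\psi_i$ and $v_j$ is $\sqrt{\hat c_j}\,I\{i=j\}$. Put $\tau=N/n'$ and, for $\hat c_j<1$,

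$$e_j=\frac{v_j-\sqrt{\hat c_j}\,\psi_j}{\sqrt{1-\hat c_j}},\qquad\lambda_j=\sqrt{\frac{\tau(1-\hat c_j)}{(1-\tau)\hat c_j}}.$$

For an ordered tuple $S$ of $N$ distinct indices from $\{1,\dots,n'\}$ define

$$A_j=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\psi_j(Z_i),\qquad B_S(\phi)=\sqrt{\frac N{1-\tau}}\Big(\frac1N\sum_{i\in S}\phi(Z_i)-\frac1{n'}\sum_{i=1}^{n'}\phi(Z_i)\Big).$$

Let $\omega(x;a,\sigma^2)$ be the ratio of the $\mathcal N(a,\sigma^2)$ density to the $\mathcal N(0,1)$ density at $x$, and put

$$W(S)=\prod_{j\le k}\omega\Big(B_S(\psi_j);-\sqrt{\tfrac\tau{1-\tau}}A_j,\tfrac1{1-\tau}\Big)\prod_{j\le r:\ \hat c_j<1}\omega\big(B_S(e_j);-\lambda_jA_j,\max\{1-\lambda_j^2,\eta\}\big).\tag{4.4}$$

Draw $S$ with probability proportional to $W(S)\wedge K$ and return $\varepsilon^*=(Z_i)_{i\in S}$. In Theorem 3.1, $\eta$ tends to zero and $K$ to infinity, both slowly.

## 5 Discussion of the asymptotic results

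**Example 5.1** Let $g(y)=y$ and $s>d/4$. Then $\Gamma=-1$ and $c_1=1/(\sigma^2\mathcal I)$. This equals $1$ for normal, $9/\pi^2\approx0.91$ for logistic and $6/\pi^2\approx0.61$ for Gumbel errors. For $v=t/c_1>1$ and a standard normal variable $G$,

$$\delta_f(t)=P\Big(\frac{\log v}{v-1}<G^2\le\frac{v\log v}{v-1}\Big).$$

For Gumbel errors this tends to about $0.12$ as $t\uparrow1$.

**Example 5.2** Let the mean and the median be known, and let $s>d/4$. For logistic errors,

$$c_1=3\,\frac{1-2\log2+\pi^2/12}{\pi^2/3-4\log^22}\approx0.96.$$

Knowing the median halves the loss found in Example 5.1.

**Example 5.3** Let the mean and the variance be known, and let $d/6<s<d/4$, so that $r=2$. For symmetric $f$ the two eigenvalues are

$$\frac1{\sigma^2E[\ell_1^2(\varepsilon)]}\qquad\text{and}\qquad\frac4{\operatorname{Var}(\varepsilon^2)E[\ell_2^2(\varepsilon)]}.$$

Hence $c_1=1$ for normal errors and $c_1=225/(4\pi^4)\approx0.58$ for logistic errors. Without knowledge of the variance, $c_1=0$ in both cases.

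**Example 5.4** In the same range of $s$, let the mean and the value $F(a)$ be known. At the standard normal density,

$$c_1=\frac{a^2f^2(a)}{2\{F(a)(1-F(a))-f^2(a)\}}.$$

A known median gives $c_1=0$, whereas a known $95\%$ quantile gives $c_1\approx0.39$.

The results are asymptotic, and no claim is made about small samples. At the values $d/(2s)=2,3,\dots$ only the upper bound is proved. We do not treat the endpoint $t=1$, heteroscedastic models, or error densities with few derivatives or moments.

## A Appendix: Auxiliary results

Constants $C$ and order symbols are uniform, for fixed $\eta$. In Lemmas A.1–A.3 the assumptions of Theorem 3.1 hold. We condition on $\hat m$ and, by (P), assume $\|\Delta\|_\infty\le n^{-\alpha}$.

**Lemma A.1**

*(i) For $j\le q$, the fourth moments of $g$ and $\ell_j$ under $f$ are bounded, as are those of $g$ and $p^{(j)}/p$ under $p$. Moreover, $E[\ell(\varepsilon)]=0$ and $\mathcal I^{-1}$ is bounded.*

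*(ii) Uniformly for $y\in\mathcal D$ and $|x|\le2b_n$ we have $f(y+x)/f(y)\to1$. The Lebesgue measure of $\mathcal D$ is $O(n^{3/q})$, and $\int_{\mathcal D^c}(f+p)=O(n^{-2})$.*

*(iii) With $\beta_0=1$, we have $\|\sum_{j=0}^J\beta_j(\mu)p^{(j)}-f\|_\infty=O(n^{-4})$.*

**Proof.** (i) By (M3), $f$ and its first $q$ derivatives are bounded. The Cauchy–Schwarz inequality gives

$$\int\ell_j^4f\le L^4\int f^{1-4/q}\le C\int f^{1/2}\le C\Big(\int(1+y^2)f\Big)^{1/2}\le C.$$

By Jensen's inequality, $|p^{(j)}|\le Lp^{1-1/q}$, so the same argument applies to $p$. For $g$ use $q\ge4\kappa$.

For $0\le i\le j\le r$, integration by parts shows that $E[\varepsilon^i\ell_j(\varepsilon)]$ is zero if $i<j$ and equals $(-1)^jj!$ if $i=j$. The bounded triangular matrix $T=(E[\varepsilon^i\ell_j(\varepsilon)])_{1\le i,j\le r}$ therefore has a bounded inverse. Since $|T\theta|^2\le C\theta^T\mathcal I\theta$, so does $\mathcal I$.

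(ii) The function $f^{1/q}$ is Lipschitz with constant $L$, and $b_n=o(n^{-3/q})$ by (Q). This proves the first claim. It also shows that $p\le2n^{-3}$ on $\mathcal D^c$ for large $n$. Splitting the integral at $|y|=n$ gives the bound on $\mathcal D^c$. Finally, the part of $\mathcal D$ outside $[-n^{3/q},n^{3/q}]$ has measure at most $n^3P(|\varepsilon|>n^{3/q})\le L$.

(iii) We have $|\mu_j|\le n^{-\alpha j}$, and hence $|\beta_j(\mu)|\le Cn^{-\alpha j}$. With $\mu_0=1$, Taylor's formula gives

$$p^{(j)}=\sum_{i=0}^{J-j}\mu_if^{(i+j)}+O(n^{-\alpha(J-j+1)}).$$

Multiply by $\beta_j(\mu)$ and sum. The terms with $1\le i+j\le J$ cancel by the definition of $\beta$, and $\alpha(J+1)\ge4$. □

**Lemma A.2**

*(i) For $j\le J$,*

$$\int(\hat\ell_j-p^{(j)}/p)^2p=O_P(n^{-1+\alpha}),\qquad\int(\hat\ell_j-\ell_j)^2f=o_P(1).$$

*(ii) The estimators $\hat\Sigma,\hat\Gamma,\hat{\mathcal I}$ and the ordered $\hat c_j$ are consistent. For all $j\le J$, $\mathbb P_M[g(R)\hat\ell_j(R)]=E[g(\varepsilon)\ell_j(\varepsilon)]+o_P(1)$.*

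*(iii) $\int_{\mathcal D}(pw_\mu-f)^2/f=o_P(n^{-1})$.*

**Proof.** (i) The bias of $\hat p^{(j)}$ is $O(b_n^{q-J})=O(n^{-4})$. By Lemma A.1(ii), its variance at $y\in\mathcal D$ is at most

$$Cn^{-1}b_n^{-2J-1}p(y)=Cn^{-1+\alpha/4}p(y).$$

On $\mathcal D$ we have $|p^{(j)}/p|\le Cn^{3/q}\le n^{\alpha/4}$ for large $n$. Distinguishing whether or not $|\hat p-p|\le p/2$, we get

$$p\,|\hat\ell_j-p^{(j)}/p|\le2|\hat p^{(j)}-p^{(j)}|+4n^{\alpha/4}|\hat p-p|\quad\text{on }\mathcal D.$$

The expected integral over $\mathcal D$ is thus $O(n^{-1+3\alpha/4+3/q})=O(n^{-1+\alpha})$. The integral over $\mathcal D^c$ is $O(n^{-1})$, by the truncation, Lemma A.1 and the Cauchy–Schwarz inequality.

On $\mathcal D$ the mean value theorem gives $|p^{(j)}-f^{(j)}|\le Cn^{-\alpha+3/q}f$ for $0\le j\le J$. Hence $|p^{(j)}/p-\ell_j|\le Cn^{-\alpha+6/q}\to0$ there. This gives the second claim, since $\mathcal D^c$ is again negligible.

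(ii) Consider the $\mathbb P_M$-averages of the $g_i$, the $\hat\ell_j$ and their pairwise products. Their conditional variances are $O(n^{-1+\alpha})$. Their conditional means are within $o_P(1)$ of the required values, by (i) and Lemma A.1.

(iii) Write

$$pw_\mu-f=\Big(\sum_{j=0}^J\beta_j(\mu)p^{(j)}-f\Big)+p\sum_{j=1}^J\beta_j(\mu)\big(\hat\ell_j-p^{(j)}/p\big).$$

The first term is $O(f/n)$ on $\mathcal D$. The second contributes $O_P(n^{-2\alpha}n^{-1+\alpha})$ to the integral. □

**Lemma A.3** *For $r<j\le J$, the map $\Phi_j$ is affine with gradient $o_P(1)$, and $\Phi_j(\mu)=\mu_j+o_P(n^{-1/2})$.*

**Proof.** We have $\nu\asymp n^\rho$. With probability tending to one, every cube contains at least $\nu$ observations of each subsample. We may therefore extend the subsamples defining the $\tilde m_l$ to infinite sequences. The fits are then independent across both cubes and subsamples.

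The population Gram matrix on a cube has eigenvalues at least $L^{-2}$. By Hoeffding's inequality, a given fit is set to zero with probability at most $Ce^{-\nu/C}$. Otherwise it is linear in the responses, has weights bounded by $C/\nu$, and reproduces polynomials of degree $\lceil s\rceil-1$. Put $\bar\Delta(x)=E\tilde\Delta_l(x)$ and $V(x)=\operatorname{Var}\tilde\Delta_l(x)$. It follows that

$$\|\bar\Delta-\Delta\|_\infty\le Ch^s,\qquad\|V\|_\infty\le C(h^{2s}+\nu^{-1})\le C/\nu,\tag{A.1}$$

where the last step uses (4.1). In particular $\sup_xE\tilde\Delta_l^2(x)\to0$, so that

$$\mathbb P_M[\tilde\Delta_1(X)\cdots\tilde\Delta_i(X)R^l]=o_P(1)\qquad(1\le i\le J,\ 0\le l\le r).\tag{A.2}$$

The coefficients of $P_i(\cdot\,;u)$ are affine in $u$ and polynomial in the first $r$ empirical moments of $R$. The statement on the gradient follows from (A.2).

Let $P_i^\circ$ be $P_i(\cdot\,;\mu)$ with the true moments of $R$ in place of the empirical ones. Its coefficients differ from those of $P_i(\cdot\,;\mu)$ by $O_P(n^{-1/2})$. By (A.2), the corresponding statistic $\Phi_j^\circ$ differs from $\Phi_j(\mu)$ by $o_P(n^{-1/2})$.

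As formal series up to order $r$,

$$E[e^{-zR}\mid X]=e^{z\Delta(X)}Ee^{-z\varepsilon},\qquad Ee^{-zR}=\mu(z)Ee^{-z\varepsilon}.$$

Hence $E[P_i^\circ(R)\mid X]=\Delta(X)^i$. The first expression in (4.2) is the Taylor polynomial of degree $r$ of $x^j$ at $z$. By independence of the subsamples,

$$j!\,E\Phi_j^\circ=\int\sum_{i=0}^ra_{ji}\bar\Delta^{j-i}\Delta^if_X=\int\Delta^jf_X+O(h^{s(r+1)}).$$

The remainder is $o(n^{-1/2})$ by (4.1).

Consider the variance of the $i$th term of $\Phi_j^\circ$. Given the $\tilde m_l$, its variance has expectation $o(1/n)$, because $j-i\ge1$. Its conditional mean is a multiple of $\int\tilde\Delta_1\cdots\tilde\Delta_{j-i}\Delta^if_X$, which is a sum of independent contributions from the cubes. The variance of this integral is at most

$$Ch^d\sup_x\Delta^{2i}\big\{(\bar\Delta^2+V)^{j-i}-\bar\Delta^{2(j-i)}\big\}\le\frac{Ch^d}\nu\sup_x\Delta^{2i}(\bar\Delta^2+V)^{j-i-1}.$$

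The last supremum is a product of $j-1\ge1$ factors that tend to zero, and $h^d/\nu=O(1/n)$. □

The last lemma is used for the lower bound.

**Lemma A.4** *Under the assumptions of Theorem 3.2, let $e$ be a vector of smooth, compactly supported functions orthogonal to $1$ and $g$ in $L^2(F)$. Put $f_{n,\xi}=f(1+\xi^Te/\sqrt n)$. For each $\theta\in\mathbb R^r$ and large $n$ there is a prior $\Pi_{n,\theta}$ on the class (M2) with the following property. The laws of the data under $f_{n,\xi}$ and $m\sim\Pi_{n,\theta}$ are locally asymptotically normal in $(\xi,\theta)$, with information matrix $\operatorname{Cov}(e(\varepsilon),\ell(\varepsilon))$, the joint covariance matrix of these two vectors.*

**Proof.** For $r=1$ take $m\equiv-\theta/\sqrt n$. The resulting parametric family is differentiable in quadratic mean, with score $(e,\ell_1)$.

Let $r\ge2$. Then $rs/d<1/2$, so we can fix $\gamma>0$ with $(1+\gamma)rs/d<1/2$. Divide $[0,1]^d$ into cubes $Q$ of side $h$, where now $h^d\asymp n^{-1-\gamma}$.

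Let $\chi_Q$ be smooth, supported inside $Q$, with values in $[0,1]$. Let it equal one at distance at least $h/\log n$ from the boundary, and let its derivatives of order $i$ be $O((\log n/h)^i)$. Put $a_n=h^s/(\log n)^{s+1}$. For large $n$, every function $m=\sum_Qx_Q\chi_Q$ with $x_Q\in[0,a_n]$ satisfies (M2).

Let $\pi_0$ be the uniform density on $[0,a_n]$. Let $\pi_1$ be a fixed smooth density with compact support in $(0,1)$, rescaled to $(0,a_n)$, so that $\pi_1\le C\pi_0$. Under $\Pi_{n,\theta}$ the $x_Q$ are independent with density

$$\pi_0+n^{-1/2}\sum_{j=1}^r\theta_j\pi_1^{(j)}.$$

This function is nonnegative for large $n$, because $\sqrt n\,a_n^r\to\infty$.

Given the design, the responses in different cubes are independent. Call an occupied cube *good* if it contains exactly one design point and $\chi_Q=1$ there, and *bad* otherwise. Let $n_Q$ be the number of points in $Q$. As $nh^d\to0$,

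$$E\sum_{Q\text{ bad}}n_Q^{2r}\le Cn\big(nh^d+1/\log n\big)=o(n).\tag{A.3}$$

Given $x_Q=x$, the responses in $Q$ have density $H(y,x)=\prod_if_{n,\xi}(y_i-x\chi_Q(X_i))$. By the product rule and Lemma A.1(i),

$$\int(\partial_x^jH)^2/H\,dy\le Cn_Q^{2j}\qquad(j\le r).$$

Integration by parts in $x$ and the Cauchy–Schwarz inequality give

$$\frac{\big(\int H\pi_1^{(j)}dx\big)^2}{\int H\pi_0\,dx}\le C\int\frac{(\partial_x^jH)^2}H\,\pi_0\,dx.$$

So the squared Hellinger distance between the laws in $Q$ under $(\xi,\theta)$ and $(\xi,0)$ is at most $Cn_Q^{2r}/n$. Between $(\xi,0)$ and $(0,0)$ it is at most $Cn_Q/n$, as one sees by revealing $x_Q$. By (A.3), the joint likelihood ratio of all bad cubes tends to one in probability.

There are $n(1-o_P(1))$ good cubes. Under $(0,0)$ their responses have density $p_0=f*\pi_0$. Under $(\xi,\theta)$ they have density $p_0(1+\zeta_n/\sqrt n)$, where

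$$\zeta_np_0=(\xi^Tef)*\pi_0+\sum_{j=1}^r\theta_jf_{n,\xi}^{(j)}*\pi_1.$$

Pointwise, $p_0\to f$ and $\zeta_n\to\xi^Te+\theta^T\ell$. The Cauchy–Schwarz inequality gives $\zeta_n^2p_0\le G*\pi_0$ for a fixed integrable function $G$, and $G*\pi_0\to G$ in $L^1$. Consequently

$$\zeta_n\sqrt{p_0}\to(\xi^Te+\theta^T\ell)\sqrt f\quad\text{in }L^2,$$

and the Lindeberg condition holds. Further, $\int\zeta_np_0=0$, and $\zeta_n$ is linear in $(\xi,\theta)$ up to $O(n^{-1/2})$ in $L^2(p_0)$. Expanding $\sum\log(1+\zeta_n(Y_i)/\sqrt n)$ over the good cubes proves the assertion. □

## B Appendix: Proofs of main results

### Proof of Proposition 4.1

The weight $w_\mu$ is bounded and $\int gf=0$. Lemmas A.1 and A.2(iii) give $\int gw_\mu p=o_P(n^{-1/2})$. Together with Lemma A.3, this yields $\Psi(\mu)=O_P(n^{-1/2})$.

The ball $|u|\le n^{-\alpha/2}$ contains $\mu$. By Lemmas A.2(ii) and A.3, the derivative of $\Psi$ on this ball is within $o_P(1)$ of

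$$\begin{pmatrix}-\Gamma&-\Gamma_+\\0&I_{J-r}\end{pmatrix},\qquad\Gamma_+=\big(E[g(\varepsilon)\ell_j(\varepsilon)]\big)_{r<j\le J}.$$

Since $c_1\ge c_0$, the smallest singular value of this matrix is bounded away from zero. With probability tending to one, therefore,

$$|\tilde\mu-\mu|\le C|\Psi(\tilde\mu)-\Psi(\mu)|\le2C|\Psi(\mu)|=O_P(n^{-1/2}).$$

Lemma A.3 now gives $\hat\mu_j-\mu_j=o_P(n^{-1/2})$ for $j>r$. Also $\beta(\hat\mu)-\beta(\mu)=-(\hat\mu-\mu)+o_P(n^{-1/2})$.

It follows that $\|w_{\hat\mu}-1\|_\infty=O_P(n^{-3\alpha/4})$. With probability tending to one the thinning is thus defined, and it removes $o_P(n)$ of at least $(1-\eta/2)n$ residuals. Given their number, the residuals kept are independent with density $f^*\propto pw_{\hat\mu}$.

Put $\vartheta_j=-\sqrt{n'}(\hat\mu_j-\mu_j)$ for $j\le r$. We have

$$pw_{\hat\mu}-f=(pw_\mu-f)+p\sum_{j=1}^J\big(\beta_j(\hat\mu)-\beta_j(\mu)\big)\hat\ell_j.$$

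Lemmas A.1 and A.2 give (4.3) with $pw_{\hat\mu}$ in place of $f^*$. As $\int\ell f=0$, this implies $\int pw_{\hat\mu}=1+o_P(n^{-1/2})$. Normalization therefore preserves (4.3). □

### Proof of Theorem 3.1

We use the following case of Hájek's (1960) central limit theorem. Suppose that populations of $n'$ vectors have covariance matrices tending to the identity, and that the largest distance of a member from the population mean is $o(\sqrt{n'})$. If $N/n'$ has a limit in $(0,1)$, the standardized mean of a simple random sample of size $N$ is asymptotically standard normal.

*Reduction to deterministic auxiliary data.* Fix $\eta$, $K$, $c_0>0$ and $C_0$. Take any sequence of models with $c_1\ge c_0$. Take any sequence of outcomes of the auxiliary subsamples for which $|\vartheta|\le C_0$, the $o_P(1)$ terms of (4.3) and Lemma A.2 tend to zero, and the second integral in (4.3) is $o(1/n)$.

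Then $\vartheta^T\ell-\theta^T(v-\int v\,dF)\to0$ in $L^2(F)$ for a bounded sequence $\theta$. Passing to a subsequence, assume that $\theta$ and the $\hat c_j$ converge. Denote the limits by $\theta$ and $c_j$, and write $\tau$ also for its limit $t/(1-\eta)$.

*The likelihood ratio.* Let $P_0$ be the law under which the $Z_i$ are independent with density $f$ and $S$ is uniform and independent of them. Under $P_0$ the vector $Z_S=(Z_i)_{i\in S}$ has exactly the law $F^{\otimes N}$. The true law of $(Z,S)$ has the $P_0$-density

$$\Lambda_n=\prod_{i=1}^{n'}\frac{f^*}f(Z_i)\cdot\frac{W(S)\wedge K}{E_0[W(S)\wedge K\mid Z]}.$$

The distance to be bounded is

$$d_n=E_0\big(1-E_0[\Lambda_n\mid Z_S]\big)_+.\tag{B.1}$$

Suppose that $c_j=1$. Then $\lambda_j\to0$ and the variance of $v_j-\sqrt{\hat c_j}\psi_j$ tends to zero, so $\lambda_jB_S(e_j)\to0$ in $P_0$-probability. The logarithm of the corresponding factor of (4.4) is

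$$-\tfrac12\log(1-\lambda_j^2)-\frac{\lambda_j^2B_S(e_j)^2+2\lambda_jB_S(e_j)A_j+\lambda_j^2A_j^2}{2(1-\lambda_j^2)}=o_P(1).$$

As $W\wedge K$ is bounded, such factors can be ignored.

Let $\phi$ be the vector formed by $\psi_1,\dots,\psi_k$ and those $e_j$ with $c_j<1$, centered under $F$. The $\psi_j$ are already centered, by (A). By Lemma A.2, the covariance matrix of $\phi$ tends to the identity, and $\phi$ is within $o(1)$ in $L^2(F)$ of a vector with bounded fourth moments. Put

$$x_n=N^{-1/2}\sum_{i\in S}\phi(Z_i),\qquad y_n=(n'-N)^{-1/2}\sum_{i\notin S}\phi(Z_i).$$

Under $P_0$ these converge in law to independent standard normal vectors $x$ and $y$. Moreover, $x_n$ is a function of $Z_S$, and $y_n$ is independent of $Z_S$. Up to $o_P(1)$,

$$A^{(n)}:=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\phi(Z_i)=\sqrt\tau\,x_n+\sqrt{1-\tau}\,y_n,\qquad B_S(\phi)=\sqrt{1-\tau}\,x_n-\sqrt\tau\,y_n.$$

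Their limits $A$ and $B$ are again independent and standard normal.

With $P_0$-probability tending to one, all $Z_i$ lie in $\mathcal D$. The function $\sqrt{n'}(f^*/f-1)I_{\mathcal D}$ has mean $o(n^{-1/2})$ under $F$. By (4.3) and the usual expansion of the logarithm,

$$\sum_{i=1}^{n'}\log\frac{f^*}f(Z_i)=\xi^TA^{(n)}-|\xi|^2/2+o_P(1).$$

For $j\le r$ the vector $\xi$ has the entry $\sqrt{c_j}\,\theta_j$ at $\psi_j$ and $\sqrt{1-c_j}\,\theta_j$ at $e_j$. Its other entries are zero.

Write $W(A,B)$ for (4.4) with the limiting parameters. For fixed $A$ its standard normal integral over $B$ is one. Hájek's theorem therefore gives $E_0[W(S)\wedge K\mid Z]\le1+o_P(1)$. Consequently $\Lambda_n\ge\Lambda(x_n,y_n)-o_P(1)$ for the continuous function

$$\Lambda(x,y)=e^{\xi^TA-|\xi|^2/2}\,\big(W(A,B)\wedge K\big).$$

Insert this in (B.1), after truncating both $\Lambda_n$ and $\Lambda$ at a level $C$. The function $x\mapsto E_0[\Lambda(x,y_n)\wedge C]$ converges locally uniformly to its Gaussian counterpart. Letting $n\to\infty$ and then $C\to\infty$, we obtain

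$$\limsup d_n\le E\big(1-E[\Lambda\mid x]\big)_+\le\|\mathcal L_Q(x)-\mathcal N(0,I)\|+Q(W>K).\tag{B.2}$$

Here $Q$ has the density $e^{\xi^TA-|\xi|^2/2}W(A,B)$ with respect to the standard normal law.

*The Gaussian calculation.* Under $Q$ we have $A\sim\mathcal N(\xi,I)$. Given $A$, the coordinates of $B$ are independent and normal, with the means and variances appearing in (4.4). Since $x=\sqrt\tau A+\sqrt{1-\tau}B$,

$$x(\psi_j)=G_j,$$

$$x(e_j)=\sqrt\tau\Big(A(e_j)-\sqrt{\tfrac{1-c_j}{c_j}}\,A(\psi_j)\Big)+\sqrt{(1-\tau)\max\{1-\lambda_j^2,\eta\}}\;G_j',$$

where the $G_j,G_j'$ are standard normal, independent of each other and of $A$. The bracket has mean zero for every $\theta$, and variance $1/c_j$. Also $(1-\tau)(1-\lambda_j^2)=1-\tau/c_j$. The coordinates of $x$ are thus independent centered normal variables, with variance one at $\psi_j$ and variance

$$\max\{1,\ \tau/c_j+(1-\tau)\eta\}\tag{B.3}$$

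at $e_j$. For $c_j=1$ this expression equals one.

*Choice of the constants.* Let $\epsilon>0$. Choose $c_0$ so that $\delta_f(t)\ge1-\epsilon$ whenever $c_1(f)<c_0$. Such densities need no further argument.

By (B.3), we can choose $\eta$ so that the first term on the right of (B.2) exceeds (3.1) by at most $\epsilon$ for all $c_j\in[c_0,1]$. By Proposition 4.1, we can then choose $C_0$ so that the auxiliary subsamples have the properties assumed above with probability at least $1-\epsilon$ for large $n$. Finally choose $K$ so that $Q(W>K)\le\epsilon$. This is possible uniformly, since $(\theta,c_1,\dots,c_r)$ ranges over a compact set.

The subsequence argument now shows that

$$\limsup_{n\to\infty}\ \sup_{f_X,m,f}\big(\|\mathcal L(\varepsilon^*)-F^{\otimes N}\|-\delta_f(t)\big)\le3\epsilon.$$

Letting $\epsilon$ tend to zero sufficiently slowly with $n$ completes the proof. □

### Proof of Theorem 3.2

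We use the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] in the following form. Consider locally asymptotically normal experiments with local parameter $(\xi,\theta)$ and nonsingular information matrix. Let $V$ be the $\xi$-block of its inverse. For all estimators $\hat\xi$ and every closed, convex, symmetric set $\mathcal C$,

$$\sup_{H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{(\xi,\theta)\in H}P_{n,\xi,\theta}(\hat\xi-\xi\notin\mathcal C)\ge1-\mathcal N(0,V)(\mathcal C).$$

Let $d_n$ be the double supremum in Theorem 3.2. Take $e$ as in Lemma A.4, with orthonormal components and such that the components of $(e,\ell)$ are linearly independent. For fixed $\xi$ and large $n$ we have $f_{n,\xi}\in\mathcal F_n$, because $L'<L$ and $f$ is positive. Define

$$\hat\xi=\frac{\sqrt n}N\sum_{i=1}^Ne(\varepsilon_i^*).$$

If the $\varepsilon_i^*$ were independent with density $f_{n,\xi}$, then $\hat\xi-\xi$ would converge in law to $\mathcal N(0,I/t)$. Under each mixture of Lemma A.4, the law of $\varepsilon^*$ is within $d_n$ of this product law. For every centered ellipsoid $\mathcal C$ it follows that

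$$\liminf d_n\ge\mathcal N(0,I/t)(\mathcal C)-\mathcal N(0,V)(\mathcal C),\qquad V^{-1}=I-E[e\ell^T]\,\mathcal I^{-1}E[\ell e^T].\tag{B.4}$$

Let $\mathcal T$ be the orthogonal complement of $1,g_1,\dots,g_k$ in $L^2(F)$. It has finite codimension, so its smooth compactly supported members are dense in it.

Suppose that $c_1>0$. Take orthonormal bases $\psi_i$ of the span of $g$ and $v_j$ of the span of $\ell$, with $E[\psi_iv_j]=\sqrt{c_j}\,I\{i=j\}$. If no $c_j$ is below $t$, there is nothing to prove. Otherwise consider the functions

$$(v_j-\sqrt{c_j}\,\psi_j)/\sqrt{1-c_j},\qquad j:\ c_j<t.$$

They are orthonormal and belong to $\mathcal T$. Let $e$ approach them in $L^2(F)$. Then $V$ tends to $V_0=\operatorname{diag}(1/c_j)_{c_j<t}$.

The set on which the density of $\mathcal N(0,I/t)$ is at least that of $\mathcal N(0,V_0)$ is a centered ellipsoid. With this choice of $\mathcal C$, (B.4) gives

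$$\liminf d_n\ge\|\mathcal N(0,I/t)-\mathcal N(0,V_0)\|=\delta_f(t).$$

If $c_1=0$, the span of $\ell$ contains a unit vector $v\in\mathcal T$. Let a scalar $e$ approach $v$ from outside this finite dimensional span. Then $V\to\infty$. Taking arbitrarily long intervals $\mathcal C$ in (B.4) gives $\liminf d_n\ge1$. □

### Proof of Corollary 3.3

Fix $\epsilon>0$, and compute the smallest eigenvalue $\hat c_1$ of $\hat{\mathcal I}^{-1}\hat\Gamma^T\hat\Sigma^{-1}\hat\Gamma$ from the first $\lfloor\epsilon n\rfloor$ observations. It is uniformly consistent by Lemma A.2(ii), which does not require $c_1>0$.

Let $\hat t$ be the largest multiple of $\epsilon$ not exceeding $\hat c_1-\epsilon$. Return nothing if $\hat t\le0$. Otherwise apply Theorem 3.1, with proportion $\hat t$, to the remaining observations. Only finitely many proportions occur. With probability tending to one we have $\hat t\le c_1$ and $|\hat N/n-c_1|\le4\epsilon$. Now let $\epsilon$ tend to zero slowly. □

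### Proof of Proposition 3.5

(i) We have $b_\theta'=f\,\theta^T\ell$ and $\bar b_\theta'=f(\theta^T\ell-g^T\Sigma^{-1}\Gamma\theta)$ almost everywhere. The two integrals are therefore $\theta^T\mathcal I\theta$ and $\theta^T(\mathcal I-\Gamma^T\Sigma^{-1}\Gamma)\theta$.

(ii) If $k<r$, the rank of $\Gamma$ is below $r$. If $k\ge r$, its first $r$ rows form the invertible matrix $T$ from Lemma A.1.

Further, $c_1=1$ means that $\ell_1,\dots,\ell_r$ are polynomials of degree at most $k$. If $\ell_1$ is a polynomial of degree $i$, then $i\ge1$, and the recursion $\ell_{j+1}=\ell_j'+\ell_1\ell_j$ shows that $\ell_j$ has degree $ij$. The condition is thus $ir\le k$. Finally, the degree $i+1$ of $\log f$ must be even, so $k<3r$ forces $i=1$. □

## C References

M. Akritas, I. Van Keilegom (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow, P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

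B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant (2022). *On the statistical complexity of sample amplification.* arXiv:2201.04315.

A. Bhattacharyya (1946). *On some analogues of the amount of information and their use in statistical estimation.* Sankhyā 8, 1–14.

A. V. Carter (2007). *Asymptotic approximation of nonparametric regression experiments with unknown variances.* Ann. Statist. 35, 1644–1673.

J. Durbin (1961). *Some methods of constructing exact tests.* Biometrika 48, 41–55.

S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

W. A. Fuller (2009). *Some design properties of a rejective sampling procedure.* Biometrika 96, 933–944.

I. Grama, M. Nussbaum (2002). *Asymptotic equivalence for nonparametric regression.* Math. Methods Statist. 11, 1–36.

J. Hájek (1960). *Limiting distributions in simple random sampling from a finite population.* Publ. Math. Inst. Hungar. Acad. Sci. 5, 361–374.

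O. H. Hansen, E. N. Torgersen (1974). *Comparison of linear normal experiments.* Ann. Statist. 2, 367–373.

J. Jin, L. Mackey, V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260. Preprint, Ruhr-Universität Bochum, 2005.

M. Lou, G. Bresler, A. Pananjady (2024). *Computationally efficient reductions between some statistical models.* arXiv:2402.07717.

L. Mackey, V. Syrgkanis, I. Zadik (2018). *Orthogonal machine learning: power and limitations.* Proc. 35th International Conference on Machine Learning.

U. U. Müller, A. Schick, W. Wefelmeyer (2004). *Estimating linear functionals of the error distribution in nonparametric regression.* J. Statist. Plann. Inference 119, 75–93.

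U. U. Müller, A. Schick, W. Wefelmeyer (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

N. Neumeyer, I. Van Keilegom (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078.

W. K. Newey, J. M. Robins (2018). *Cross-fitting and fast remainder rates for semiparametric estimation.* arXiv:1801.09138.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart (2009). *Semiparametric minimax rates.* Electron. J. Stat. 3, 1305–1321.

Y. Shen, C. Gao, D. Witten, F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

H. Theil (1965). *The analysis of disturbances in regression analysis.* J. Amer. Statist. Assoc. 60, 1067–1079.

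E. Torgersen (1991). *Comparison of Statistical Experiments.* Cambridge University Press.

A. W. van der Vaart, J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

L. Wang, L. D. Brown, T. T. Cai, M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.

R. P. Waterman, B. G. Lindsay (1996). *Projected score methods for approximating conditional scores.* Biometrika 83, 1–13.

B. Zhang (1997). *Estimating a distribution function in the presence of auxiliary information.* Metrika 46, 221–244.
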